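\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsfonts,amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Forsythe's Method with Momentum Has the Worst-Case Asymptotic Order of Steepest Descent for Every Degree $s\geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forsythe's method with momentum minimizes a strictly convex quadratic exactly over the directions $g_k,Ag_k,\dots,A^{s-1}g_k$ and the previous step. For $s=1$ it is the conjugate gradient method. For symmetric positive definite systems it also covers LGMRES with one augmentation vector, and flexible conjugate gradients with $s$ inner steps and one stored direction. This paper shows that $s=1$ is the only degree with an accelerated linear rate. For every fixed $s\geq2$, odd or even, and every sufficiently large $\kappa$, there is a problem with $9s-6$ variables and condition number $\kappa$, together with a specially chosen initial point, such that every sufficiently late iteration removes only a fraction $O_s(1/\kappa)$ of the error. The iteration is the standard one, in exact arithmetic, without relaxation or initial momentum. The result matches the order in $\kappa$ of the steepest descent upper bound.
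\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)=\tfrac12x^TAx-x^Tb,
\end{equation}
where $A$ is symmetric positive definite with condition number $\kappa$. Write $x^*=A^{-1}b$ and $g_k=Ax_k-b$. In the worst case steepest descent needs order $\kappa$ iterations for each digit of accuracy, whereas Conjugate Gradients (CG) \cite{HS} needs order $\sqrt\kappa$. The only difference between them is that CG searches along the momentum direction $x_k-x_{k-1}$ as well as along $g_k$.

MacDonald, Murray and Tappenden \cite{MMT} study exact minimization over any collection of directions that includes the gradient, and show that the steepest descent rate is always guaranteed. One of the algorithms they propose adds momentum to Forsythe's $s$-gradient method \cite{Forsythe}. It searches along $g_k$, $Ag_k$ and $x_k-x_{k-1}$, and in their experiment it takes fewer iterations than CG. Its search space contains both CG directions, so one may expect the order $\kappa$ in their guarantee to be an artefact of the analysis.

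The same iteration appears elsewhere under other names. On symmetric positive definite systems it includes LGMRES \cite{BJM} with one augmentation vector (see also \cite{ILZ}), and flexible CG \cite{GY,Notay} with an inner CG solver and one stored direction. It also includes the method of ellipcenters with momentum \cite{BGO}. The rate proved in \cite{BGO} is that of the method without momentum, although the observed convergence is much faster. Local upper bounds for the analogous eigenvalue iteration are given in \cite{BL,SL}.

The closest lower bounds alter some part of the setting. Crowder and Wolfe \cite{CW} and Powell \cite{Powell} start CG with a direction other than the gradient. Knyazev and Lashuk \cite{KL} let an adversary choose a new preconditioner at every step. Kuruzov, Dorofeev and Gasnikov \cite{KDG} obtain order $\kappa$ for subspace methods with short memory, on functions that are not quadratic. For \eqref{prob} with the standard start, the only things that can be chosen are $A$ and $x_0-x^*$.

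This work shows that these two choices are enough. For every fixed degree $s\geq2$, the worst-case asymptotic convergence factor of Forsythe's method with momentum is $1-\Theta_s(1/\kappa)$ as $\kappa\to\infty$. The guarantee in \cite{MMT} therefore has the correct order for the whole family, except for CG itself.

The matrix in the proof has two small eigenvalues. At almost every iteration only $s-1$ of the large eigenvalues are significant in the error, and the initial point encodes which ones these are. An exact identity shows that this choice steers $s$ slowly varying quantities, one of which governs the convergence rate. Three classical ideas are borrowed: symbolic coding of orbits near a singular limit \cite{AA}, slow drift across the invariant sets of an integrable system \cite{Arnold}, and generating functions for the integrals of the discrete Neumann system \cite{MV}.

\subsection{Notation and Preliminaries}

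\begin{assumption}\label{ass}
The matrix $A$ is symmetric positive definite, and arithmetic is exact.
\end{assumption}

As in \cite{MMT}, fix $\ell\in\{0,\frac12,1,\dots\}$ and measure the error by
\[
E_k=g_k^TA^{2\ell-1}g_k=\|u_k\|^2,\qquad u_k=A^{\ell-1/2}g_k .
\]
Thus $E_k=2(f(x_k)-f(x^*))$ if $\ell=0$, and $E_k=\|g_k\|^2$ if $\ell=\frac12$. Norms and inner products are Euclidean. For $V,V'\in\R^2$ let $V\wedge V'=\det[V,V']$. Backward differences are written $\Delta y_k=y_k-y_{k-1}$, the vector of ones is $\mathbf 1$, and $\sign 0=1$.

\subsection{Paper outline}

Section~\ref{sec:method} defines the method, derives the exact identities and states the main theorem. Section~\ref{sec:construction} proves it. Section~\ref{sec:algs} lists the algorithms to which it applies, and Section~\ref{sec:conc} concludes.

\section{Forsythe's method with momentum}\label{sec:method}

\begin{definition}\label{def:method}
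Fix $s\geq1$. Given $x_0$, Forsythe's method of degree $s$ with momentum takes $x_{k+1}$ to be the minimizer of $E_{k+1}$ over $x_k+\operatorname{col}(W_k)$, where
\[
W_k=\begin{bmatrix}g_k,&Ag_k,&\dots,&A^{s-1}g_k,&x_k-x_{k-1}\end{bmatrix}.
\]
The last column is omitted when $k=0$.
\end{definition}

Put $d_k=u_{k+1}-u_k$, $\delta_k=\|d_k\|^2$ and $\K_k=\operatorname{span}\{Au_k,\dots,A^su_k\}$. Then $u_{k+1}$ is the shortest vector in $u_k+\K_k+\operatorname{span}\{d_{k-1}\}$. In particular $u_{k+1}\perp d_k$ and $\delta_k=E_k-E_{k+1}$. Terms with index $-1$ are omitted throughout.

\begin{lemma}\label{lem:rec}
Let Assumption~\ref{ass} hold, let $u_k\neq0$, and let $p_k$ be the orthogonal projection of $u_k$ onto $\K_k$. Then
\begin{equation}\label{three}
\frac{u_{k+1}}{\delta_k}+\frac{u_{k-1}}{\delta_{k-1}}=\frac{u_k-p_k}{\|p_k\|^2},
\qquad \frac1{\delta_k}+\frac1{\delta_{k-1}}=\frac1{\|p_k\|^2}.
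\end{equation}
\end{lemma}
\begin{proof}
Note that $p_k\neq0$, because $\ip{u_k}{Au_k}>0$. Since $u_k\perp\K_{k-1}$ and $A$ is symmetric, $u_{k-1}\perp\K_k$. So $p_k$ is also the projection of $d_{k-1}$. The vector $y=d_{k-1}/\delta_{k-1}-p_k/\|p_k\|^2$ therefore satisfies
\[
\ip y{d_{k-1}}=0,\qquad \ip y{u_k}=-1,\qquad \|y\|^2=\|p_k\|^{-2}-\delta_{k-1}^{-1},
\]
and its projection onto $\K_k$ is $-\|y\|^2p_k$. Hence $u_k+y/\|y\|^2$ is orthogonal to the search space and equals $u_{k+1}$. Thus $y=d_k/\delta_k$, which gives \eqref{three}.
\end{proof}

Runs of the method will be built in the following normalized form.

\begin{lemma}\label{lem:crit}
Let Assumption~\ref{ass} hold. Suppose that vectors $v_k$, numbers $j_k>0$ and polynomials $\Pi_k$ of degree at most $s$ satisfy, for $0\leq k\leq K$,
\begin{align}
j_kv_{k+1}+j_{k-1}v_{k-1}&=\Pi_k(A)v_k,\label{A}\\
\ip{v_k}{Aq(A)v_{k+1}}&=0\quad\text{whenever }\deg q\leq s-1,\label{B}\\
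\ip{v_k}{(\Pi_k(0)-\Pi_k(A))v_k}&=1.\label{C}
\end{align}
Start the method with $u_0=v_0$ and put $c_k=j_k\ip{v_k}{v_{k+1}}$. Then, for $0\leq k\leq K$,
\begin{equation}\label{ck}
\frac{E_{k+1}}{E_k}=\frac{c_k}{c_k+1},\qquad c_k(c_k+1)=j_k^2\|v_k\|^2\|v_{k+1}\|^2,\qquad c_k\geq0 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose inductively that $u_i=\gamma_iv_i$ with $\gamma_i>0$ for $i\leq k$, and that $j_{k-1}=\gamma_{k-1}\gamma_k/\delta_{k-1}$. By \eqref{A} and \eqref{B}, $\Pi_k(A)u_k\perp\K_k$, so $\Pi_k(A)u_k=\Pi_k(0)(u_k-p_k)$. By \eqref{C}, $\Pi_k(0)=\gamma_k^2/\|p_k\|^2$. Comparing \eqref{A} with \eqref{three} gives $u_{k+1}=\gamma_{k+1}v_{k+1}$ with $\gamma_{k+1}=j_k\delta_k/\gamma_k$, which completes the induction. Now $c_k=E_{k+1}/\delta_k$ and $c_k+1=E_k/\delta_k$.
\end{proof}

\subsection{Theoretical properties}

For a complex parameter $z$, write $[v,v']=v^TA(A-z)^{-1}v'$ and define
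\[
N_k=[v_k,v_k],\qquad X_k=j_k[v_k,v_{k+1}],\qquad H_k=X_{k-1}X_k-j_{k-1}j_kN_k\,[v_{k-1},v_{k+1}].
\]

\begin{lemma}\label{lem:res}
Let the conditions of Lemma~\ref{lem:crit} hold. There are polynomials $\Gamma_k$ of degree at most $s-2$ with
\begin{equation}\label{Gamma}
1-z\Gamma_k(z)=\Pi_k(z)N_k-X_k-X_{k-1}.
\end{equation}
Moreover $H_k(0)=0$, the function $H_k$ has at most a simple pole at a simple eigenvalue of $A$, and for $k<K$,
\begin{equation}\label{key}
H_{k+1}-H_k=z\,(\Gamma_{k+1}-\Gamma_k)\,X_k .
\end{equation}
\end{lemma}
\begin{proof}
The quotient $(\Pi_k(z)-\Pi_k(\lambda))/(\lambda-z)$ is a polynomial of degree at most $s-1$ in each variable. By \eqref{A}, the right side of \eqref{Gamma} equals $[v_k,(\Pi_k(z)-\Pi_k(A))v_k]$. It is therefore a polynomial of degree at most $s-1$, and by \eqref{C} its value at $0$ is $1$.

By \eqref{B}, $[v_{k\pm1},\Pi_k(A)v_k]=\Pi_k(z)[v_{k\pm1},v_k]$. Let $Y_k=j_k^2N_kN_{k+1}-X_k^2$. Pair \eqref{A} with $j_kv_{k+1}$, multiply by $N_k$ and use \eqref{Gamma}. Then pair \eqref{A} at index $k+1$ with $j_kv_k$ and multiply by $N_{k+1}$. The results are
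\[
H_k=Y_k-(1-z\Gamma_k)X_k,\qquad H_{k+1}=Y_k-(1-z\Gamma_{k+1})X_k .
\]
Subtraction gives \eqref{key}. The first identity and \eqref{ck} give $H_k(0)=0$. At a simple eigenvalue the two double poles in $Y_k$ cancel.
\end{proof}

In words, $H_k$ is conserved when $s=1$, because then $\Gamma_k=0$. When $s\geq2$ it can drift. The main result is that this drift can remove the acceleration entirely.

\begin{theorem}\label{thm:main}
For every $s\geq2$ there is a constant $M_s$ with the following property. For every $\kappa\geq 2M_s$ there is a positive diagonal matrix $A$ of order $9s-6$ with condition number $\kappa$ such that, for every $\ell$, every $b$ and every $T\in[1,\kappa]$, some initial point $x_0$ makes the method in Definition~\ref{def:method} (in exact arithmetic) run forever, with
\[
1-\frac{M_s}{T}\;\leq\;\frac{E_{k+1}}{E_k}\;\leq\;1-\frac1{M_sT}\qquad\text{for all sufficiently large }k .
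\]
\end{theorem}

The choice $T=\kappa$, together with the upper bound in \cite{MMT}, gives the following.

\begin{corollary}\label{cor:rate}
Let $s\geq2$ and $\kappa\geq2M_s$. Taking the supremum over all problems \eqref{prob} with condition number $\kappa$ and all $x_0\neq x^*$,
\[
1-\frac{M_s}\kappa\;\leq\;\sup\,\limsup_{k\to\infty}\Big(\frac{E_k}{E_0}\Big)^{1/k}\;\leq\;\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .
\]
In particular, no bound $E_k\leq M(\kappa)e^{-k/T(\kappa)}E_0$ with $T(\kappa)=o(\kappa)$ holds, whatever the factor $M(\kappa)$.
\end{corollary}

\begin{remark}
The theorem concerns the worst case. The initial point is special, and the slow phase may begin only when the error is already very small. The dependence of $M_s$ on $s$ is not estimated.
\end{remark}

\section{Construction of slowly converging runs}\label{sec:construction}

Fix $s\geq2$. Small constants are chosen in the order
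\[
r_0,\quad a,\quad \eps,\quad \tau,\quad \underline w,\quad \chi,\quad t_* ,
\]
each depending only on $s$ and on its predecessors. The final parameter $\eta\asymp1/\kappa$ may be any sufficiently small positive number. Let $B=\diag(1-\eps,1+\eps)$.

\subsection{A recurrence in the plane}\label{sec:plane}

The error components for the two small eigenvalues will approximately obey
\begin{equation}\label{limit}
j_kV_{k+1}+j_{k-1}V_{k-1}=(1-\|V_k\|^2-wB)V_k,\qquad j_k=\ip{V_k}{V_{k+1}}>0,
\end{equation}
where $V_k\in\R^2$ and $0<w\leq1-\sqrt\eps$. Call $(w,V_k,V_{k+1})$ a \emph{state}. The previous state determines $j_kV_{k+1}$, hence $j_k^2$, and hence $V_{k+1}$ if $j_k^2$ is positive. Let $\varphi_k$ be the polar angle of $V_k$, let $\psi_k=\varphi_{k+1}-\varphi_k\in(-\frac\pi2,\frac\pi2)$, and put
\[
\rho=1-w,\quad m_k=\|V_k\|^2,\quad J_k=j_k^2,\quad L_k=j_kV_k\wedge V_{k+1},\quad
\xi_k=\frac{V_k^{(1)}V_{k+1}^{(1)}}{\ip{V_k}{V_{k+1}}}.
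\]
Plane geometry gives $\tan\psi_k=L_k/J_k$, $J_km_km_{k+1}=J_k^2+L_k^2$, and
\begin{equation}\label{xi}
2\xi_k-1=\frac{\cos(\varphi_k+\varphi_{k+1})}{\cos\psi_k},\qquad
\Delta\xi_k=-\tfrac12(\tan\psi_k+\tan\psi_{k-1})\sin2\varphi_k .
\end{equation}
The inner and wedge products of \eqref{limit} with $V_k$ are
\begin{equation}\label{JL}
J_k+J_{k-1}=m_k(\rho-m_k+w\eps\cos2\varphi_k),\qquad \Delta L_k=-w\eps m_k\sin2\varphi_k .
\end{equation}
The inner products with $j_kV_{k+1}$ and with $j_{k-1}V_{k-1}$ show that the following quantity does not depend on $k$:
\begin{equation}\label{h}
\begin{split}
h&=J_k\big(\rho-m_k-m_{k+1}+w\eps(2\xi_k-1)\big)\\
&=j_{k-1}j_k\ip{V_{k-1}}{V_{k+1}}=(J_{k-1}J_k-L_{k-1}L_k)/m_k .
\end{split}
\end{equation}

Rescale by $\hat m=m/\rho$, $\hat J=J/\rho^2$, $\hat L=L/\rho^2$ and $\hat h=h/\rho^4$. In this subsection $o(1)$ refers to $\eps\to0$ and is uniform in $w$ and $k$; note that $\eps/\rho\leq\sqrt\eps$. The states of interest have $\hat L_k>0$ and $\hat L_k^2=w(\hat h+o(1))$. For them, up to errors $o(1)$,
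\begin{equation}\label{scaled}
\hat m_k+\hat m_{k+1}=1-\frac{\rho\hat h}{\hat J_k},\qquad
\hat m_k\hat m_{k+1}=\hat J_k+\frac{w\hat h}{\hat J_k},\qquad
\hat J_{k-1}\hat J_k=\hat h(w+\rho\hat m_k).
\end{equation}
With $\Psi(J,h)=\rho h/J+2\sqrt{J+wh/J}$, the first two relations give
\begin{equation}\label{amgm}
1-\Psi(\hat J_k,\hat h)=\big(\sqrt{\hat m_k}-\sqrt{\hat m_{k+1}}\big)^2+o(1).
\end{equation}
For each $w\in[0,1]$, $\Psi$ is strictly increasing in $h$, and strictly convex and proper in $\log J$. So there is a unique $h_*(w)$ with $\min_J\Psi(J,h_*)=1$, and the minimum is attained at a unique $J_*(w)$. Put $m_*=\sqrt{J_*+wh_*/J_*}$. These three functions are continuous and positive on $[0,1]$, with $h_*(0)=1/27$ and $h_*(1)=1/64$. The equations $\Psi=1$ and $\partial_J\Psi=0$ read
\begin{equation}\label{centre}
2m_*=1-\rho h_*/J_*,\qquad J_*^2=h_*(w+\rho m_*).
\end{equation}
They imply $2J_*=m_*(1-m_*)$. They also imply $m_*^2=(2w+\rho m_*)h_*/J_*\geq m_*(1-2m_*)$, so $m_*\geq\frac13$.

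\begin{definition}\label{def:adm}
A state with $0<w\leq1-\sqrt\eps$ is \emph{admissible} if
\begin{itemize}
\item[(i)] $\hat m_k$ and $\hat m_{k+1}$ are within $r_0$ of $m_*(w)$, and $\hat J_k$ is within $r_0$ of $J_*(w)$;
\item[(ii)] $L_k>0$ and $|\hat L_k^2/w-\hat h|\leq\eps^{1/4}$;
\item[(iii)] $1-2a\leq\hat h/h_*(w)\leq1-a/2$.
\end{itemize}
\end{definition}

If the terms containing $\eps$ are dropped from \eqref{JL}, the values $\hat m=m_*$, $\hat J=J_*$, $\hat L=\sqrt{wh_*}$ are stationary. By continuity and \eqref{amgm}, the constants $r_0$, $a$ and $\eps$ can therefore be chosen so that two properties hold.
\begin{itemize}
\item[(P1)] The ten states following an admissible state exist, and their $\hat m,\hat J$ lie in the interior of a fixed compact subset of $(0,\infty)$.
\item[(P2)] For a state with $\hat m,\hat J$ in that compact set, (ii) and (iii) imply (i).
\end{itemize}

\begin{lemma}\label{lem:indep}
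Let $r_0$, $a$ and $\eps$ be sufficiently small. Along any infinite orbit of \eqref{limit} consisting of admissible states, the sequences $\Delta(1/J_k)$ and $\Delta\xi_k$ are linearly independent.
\end{lemma}
\begin{proof}
Fix small $r_0$ and $a$, and suppose that there are counterexamples with $\eps\to0$. Along each orbit the angles $\psi_k$ are positive and agree up to a relative error $O(r_0)+o(1)$. They are at most $\pi/4+O(r_0)+o(1)$, because $wh_*\leq J_*^2$ by \eqref{centre}. Hence $|\sin2\varphi_i|\geq\frac12$ for some $i\geq2$. By \eqref{xi}, $\Delta\xi_i\neq0$, so $\Delta(1/J_k)$ is a constant multiple of $\Delta\xi_k$. Thus, for a number $\sigma$ independent of $k$,
\[
\Delta\hat J_k=\sigma\,\big(1+O(r_0)+o(1)\big)\sin2\varphi_k .
\]
It follows that $\Delta\hat J_{i+1}+\Delta\hat J_{i-1}$ equals $\Delta\hat J_i$ times the factor $2\cos2\psi_i+O(r_0)+o(1)\geq-\frac14$.

On the other hand, \eqref{scaled} gives
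\[
\hat J_{k+1}+\hat J_{k-1}=\Omega(\hat J_k)+o(1),\qquad \Omega(J)=(1+w)\hat h/J-\rho^2\hat h^2/J^2 .
\]
At $(J_*,h_*)$, \eqref{centre} and $m_*\geq\frac13$ give $-\Omega'=(2w-\rho+4\rho m_*)/(w+\rho m_*)\geq1$. So the same sum equals $\Delta\hat J_i$ times a factor at most $-\frac12$, plus $o(1)$. Therefore $\sigma=o(1)$, and $\Delta\hat J_k=o(1)$ for all $k$.

Suppose that $\hat m_{k+1}-\hat m_k\to0$ along some choice of orbits and indices. By \eqref{scaled}, any limit of these states satisfies $\Psi=1$ and $\partial_J\Psi=0$. Then $\hat h/h_*\to1$, contrary to (iii). So $|\hat m_{k+1}-\hat m_k|$ is bounded below, uniformly in $k$ and in small $\eps$. The last relation in \eqref{scaled} gives $\rho(\hat m_{k+1}-\hat m_k)=o(1)$, so $\rho\to0$. Then \eqref{scaled} yields
\[
\psi_k=\pi/4+o(1),\qquad \hat m_{k+2}=\hat m_k+o(1).
\]
In particular, $\hat m_{k+1}-\hat m_k$ has the same sign for all even $k$.

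Finally, \eqref{JL} and \eqref{h} give the exact identity
\[
J_{k+1}-J_{k-1}=(m_{k+1}-m_k)\Big(\frac h{J_k}-w\eps(2\xi_k-1)\Big)+w\eps\,(m_{k+1}\cos2\varphi_{k+1}-m_k\cos2\varphi_k).
\]
Add the same identity at $k+2$. Since $\varphi_{k+2}=\varphi_k+\pi/2+o(1)$, the terms containing $\eps$ cancel up to $o(\eps\rho)$, which is $o(\rho^3)$. Hence
\[
J_{k+3}-J_{k-1}=2\rho^3\big((\hat m_{k+1}-\hat m_k)\hat h/\hat J_k+o(1)\big).
\]
For even $k$ these increments have one sign and are bounded away from zero. This contradicts the boundedness of $J_k$.
\end{proof}

\subsection{The matrix and the coding of runs}\label{sec:coding}

Let $A=\diag(\eta B,D)$, where $D$ is diagonal and the reciprocals of its entries are
\[
i\pm\tau+r\tau^2\quad(1\leq i\leq s-1,\ 0\leq r\leq3)\qquad\text{and}\qquad i-\tfrac12\quad(1\leq i\leq s).
\]
The matrix $A$ has order $9s-6$, simple eigenvalues, and $\kappa=2/(\eta(1-\eps))$. Coordinates in the block $D$ are labelled by their eigenvalues.

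Given sign vectors $\theta_k\in\{\pm1\}^{s-1}$ for $k\geq2$, define
\[
S_k=\big\{(i+\tau\theta_{k,i}+(k\bmod4)\tau^2)^{-1}:1\leq i\leq s-1\big\}.
\]
Any four consecutive sets of this kind are disjoint. Let $S_0=S_2$, and let $S_1$ consist of the $s$ eigenvalues $(i-\frac12)^{-1}$. Put
\[
\pi_k(z)=\prod_{\lambda\in S_k}(1-z/\lambda),\qquad \pi_*(z)=\prod_{i=1}^{s-1}(1-iz).
\]
A polynomial of degree at most $s-2$ is identified with its coordinate vector in the basis $\pi_*(z)/(1-iz)$, $1\leq i\leq s-1$. Its value at $0$ is then the sum of its coordinates. For $k\geq2$,
\begin{equation}\label{beta}
\beta_k:=(\pi_*-\pi_k)/z=\tau\theta_k+O(\tau^2),
\end{equation}
with a constant depending only on $s$.

A solution of \eqref{A}--\eqref{C} is sought in the form
\[
v_k=(U_k,\;e_k+t_k\zeta_k),\qquad
\Pi_k(z)=(\sigma_k-z/t_k)\pi_k(z)+t_kz\mu_k(z).
\]
Here $U_k\in\R^2$, $t_k>0$ is small, $e_k$ is a unit vector supported on $S_k$, $\zeta_k$ vanishes on $S_k$, and $\deg\mu_k<|S_k|$. For $k=1$ the term $z/t_k$ is omitted and $t_1=t_0$. For $k\geq1$ the entries of $e_k$ on $S_k$ are taken to be positive. Define
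\[
w_k=\frac\eta{t_k},\qquad V_k=(w_kB)^{1/2}U_k,\qquad
R_k(z)=\pi_k(z)\sum_{\lambda\in S_k}\frac{\lambda\,e_k(\lambda)^2}{\lambda-z}.
\]
For $k\geq2$ the polynomial $R_k$ has degree at most $s-2$. If it is close to $R_*=\mathbf 1/(s-1)$, then the entries of $e_k$ on $S_k$ are bounded away from zero.

Write $\doteq$ for equality up to $t_k$ times a smooth function of the unknowns with indices $k-1,\dots,k+2$, where the $t_i$ enter through $t_k$, $w_k$ and their ratios. These functions are smooth up to $t_k=0$ and $w_k=0$, because $\eta B=t_kw_kB$ and the equations below involve $U_k$ only through $V_k$.

\paragraph{The general step.} Let $k\geq2$ and $r=t_{k+1}/t_k$. Equation \eqref{C}, the first block of \eqref{A}, and the part of \eqref{A} in the block $D$ outside $S_k$ read
\begin{align}
\sigma_k&\doteq1-\|V_k\|^2,\label{e1}\\
j_k\sqrt r\,V_{k+1}&\doteq\tilde V:=(\sigma_k-w_kB)V_k-j_{k-1}\sqrt{t_{k-1}/t_k}\,V_{k-1},\label{e2}\\
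D\pi_k(D)\zeta_k&\doteq-j_ke_{k+1}-j_{k-1}e_{k-1}.\label{e3}
\end{align}
Substitute \eqref{e2}, and \eqref{e3} at $k$ and $k+1$, into \eqref{B}, and divide by $t_kj_k$. For $\deg q\leq s-1$ this gives
\begin{equation}\label{e4}
q(0)\frac{\ip{V_k}{\tilde V}}{j_k^2}\doteq r\sum_{\lambda\in S_k}\frac{q(\lambda)e_k(\lambda)^2}{\pi_{k+1}(\lambda)}+\sum_{\lambda\in S_{k+1}}\frac{q(\lambda)e_{k+1}(\lambda)^2}{\pi_k(\lambda)} .
\end{equation}
Together with $\|e_{k+1}\|^2=1$, these are $s+1$ linear equations for $j_k^{-2}$, $r$ and the $e_{k+1}(\lambda)^2$. They are nonsingular when $\ip{V_k}{\tilde V}>0$. Indeed $q=\pi_k$ determines $j_k$, then $q=\pi_{k+1}$ determines $r$, and a Vandermonde system determines the rest. The solution is
\begin{equation}\label{e5}
j_k^2\doteq\ip{V_k}{\tilde V},\qquad r\doteq1,\qquad R_{k+1}\doteq R_k ,
\end{equation}
as one checks by summing the residues of $qR_k/(z\pi_k\pi_{k+1})$. The remaining part of \eqref{A} is
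\[
\lambda\mu_k(\lambda)e_k(\lambda)=j_kr\zeta_{k+1}(\lambda)+j_{k-1}(t_{k-1}/t_k)\zeta_{k-1}(\lambda),\qquad\lambda\in S_k .
\]
After \eqref{e3} at $k+1$ is substituted, this determines $\mu_k$. By \eqref{e1}, \eqref{e2} and \eqref{e5}, the $V_k$ obey \eqref{limit} up to $O(t_k)$, whatever the signs $\theta_k$.

\paragraph{The first two steps.} Choose $\alpha>1$ with $(2/(\alpha+\alpha^{-1}))^4=1-a$, and prescribe
\[
w_0=\alpha\sqrt{\eps/2},\qquad m_0=1-w_0-\eps,\qquad V_0=\sqrt{m_0/2}\,(1,-1)^T .
\]
Let $e_0$ have negative entries on $S_0$, with $R_0=R_*$. Equations \eqref{A} and \eqref{C} for $k=0,1$ give
\begin{gather*}
\sigma_0\doteq1-m_0,\qquad j_0V_1\doteq(\sigma_0-w_0B)V_0,\qquad D\pi_0(D)\zeta_0\doteq-j_0e_1,\\
\sigma_1\doteq1,\qquad j_1U_2+j_0U_0\doteq U_1,\qquad j_1e_2+j_0e_0\doteq0 .
\end{gather*}
So $j_1\doteq j_0$ and $e_2\doteq-e_0$. Write $\Sigma_0(q)=\sum_{S_0}\lambda q\,e_0\zeta_1$ and $\Sigma_1(q)=\sum_{S_1}q\,e_1^2/\pi_0$. Using \eqref{e3} at $k=2$, the equations \eqref{B} for $k=0,1$ become
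\[
q(0)\ip{V_0}{V_1}+\Sigma_0(q)\doteq j_0\Sigma_1(q),\qquad
q(0)w_0\ip{U_1}{BU_2}-\Sigma_0(q)\doteq\frac{w_0}{w_2}j_1\Sigma_1(q).
\]
The choice $q=\pi_0$ gives $j_0\doteq\ip{V_0}{V_1}$ and $w_2\ip{U_1}{BU_2}\doteq j_1$, which determine $j_0$ and $t_2$. The sum of the two equations then gives $\Sigma_1(q)\doteq q(0)$. Hence, to leading order, $e_1(\lambda)^2$ is $\pi_0(\lambda)$ times the Lagrange weight of $\lambda\in S_1$ at the point $0$. This is positive because $S_0$ interlaces $S_1$. The remaining equations give $\zeta_1\doteq0$ on $S_0$. After the general step at $k=2$, the unused parts of \eqref{A} determine $\mu_0$, $\mu_1$ and the other entries of $\zeta_1$, each by division by a nonzero number.

To leading order in $\eta$, therefore, $j_0^2=j_1^2=\eps m_0$ and
\[
U_1=\frac{j_0}{m_0}\diag(1+w_0,1-w_0)U_0,\quad
U_2=\frac1{m_0}\diag(2w_0+\eps,\eps)U_0,\quad
w_2=\frac{m_0w_0}{w_0+w_0^2+\eps}.
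\]
The recurrence \eqref{limit} is entered from the \emph{initial state} $(w_2,(w_2B)^{1/2}U_1,V_2)$. As $\eps\to0$, its two vectors have polar angles tending to $-\pi/4$ and $0$, and squared lengths asymptotic to $\sqrt{2\eps}/\alpha$ and $\alpha\sqrt{2\eps}$. The sum of these squared lengths is $\rho+\eps w_0w_2$. Hence
\[
\rho\sim(\alpha+\alpha^{-1})\sqrt{2\eps},\qquad J\sim L\sim\eps,\qquad h\sim\eps^2 .
\]
So $\hat h/h_*=1-a_0$ with $a_0\to a$, and the initial state satisfies Definition~\ref{def:adm} with strict inequalities.

\paragraph{Exact solutions.} For $k\geq2$ put
\[
Z_k=(\log t_k,\log t_{k+1},V_k,V_{k+1},e_k,e_{k+1},j_k,\sigma_k,\zeta_k,\mu_k),
\]
and include the unknowns of the first two steps in $Z_2$. Solve the equations above in the order described, treating the remainders as parameters. This puts \eqref{A}--\eqref{C} in the form
\begin{equation}\label{fix}
Z_k=\mathcal G_k(Z_{k-1})+t_k\mathcal E_k(Z_{k-1},Z_k,Z_{k+1},Z_{k+2}),
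\end{equation}
where $Z_1$ is absent and $\mathcal G_2$ is constant.

Call the index $k$ \emph{good} if $(w_k,V_k,V_{k+1})$ is admissible, $\|R_k-R_*\|\leq1/(2s)$ and $t_k\leq t_*$. Consider the values of $Z$ that the maps $\mathcal G$ generate within ten steps of a good index or of the initial state. By (P1), on a fixed neighbourhood of these values the $\mathcal G_k$ are Lipschitz, and the $\mathcal E_k$ are bounded and Lipschitz. The constants depend on $s,\eps,\tau$, but not on $k$, $\eta$, $w_k$ or the signs. The same is true of the $O$-terms in Lemmas~\ref{lem:ext} and~\ref{lem:drift}.

A \emph{solution of horizon $N$} solves \eqref{fix} for $2\leq k\leq N$, with $\mathcal E_{N-1}$ and $\mathcal E_N$ deleted. It satisfies \eqref{A}--\eqref{C} exactly for $k\leq N-4$. A solution of horizon $2$ is $Z_2=\mathcal G_2$.

\begin{lemma}\label{lem:ext}
Let $Z$ be a solution of horizon $N$ for which the indices $2,\dots,N-5$ are good. For either choice of each entry of $\theta_{N+2}$, there is a solution $Z'$ of horizon $N+1$ with $\|Z'_k-Z_k\|=O(t_*2^{k-N})$ for $k\leq N$.
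\end{lemma}
\begin{proof}
Append $Z_{N+1}=\mathcal G_{N+1}(Z_N)$, and use the norm $\max_k\vartheta^{k-N}\|Y_k\|$ with $0<\vartheta\leq\frac12$. Near $Z$, the right side of the system of horizon $N+1$ has Lipschitz constant $O(\vartheta)+O(t_*\vartheta^{-2})$. This is at most $\frac12$ if $\vartheta$, and then $t_*$, are small. The sequence $Z$ violates only the equation with index $N-1$, and does so by $O(t_*)$. The contraction mapping theorem gives $Z'$.
\end{proof}

\subsection{The effect of the signs}

The signs do not appear in \eqref{limit}. Lemma~\ref{lem:res} gives their effect at the next order. Below, $t,w,h,R$ denote the values at index $k$. In one step $h$, $R$, $\log t$ and $\log w$ change by $O(t)$.

\begin{lemma}\label{lem:drift}
Consider a solution of horizon $N$ in the neighbourhood described above. Let $2\leq k\leq N-5$, and suppose that the indices $2,\dots,k-1$ are good. Then the state at $k$ satisfies Definition~\ref{def:adm}(ii). Moreover, there are quantities
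\[
G_k=w\,(R+O(t))\in\R^{s-1},\qquad \Lambda_k=\log(h/w)+O(t),
\]
such that, for $k\geq5$,
\begin{align}
\Delta G_k&=\eta\,h\,\beta_k\,\Delta(1/J_k)+O(\eta t),\label{dG}\\
\Delta\Lambda_k&=2\eps\eta\,\big(\beta_k(0)+O(\|R-R_*\|+t)\big)\,\Delta\xi_k+O(\eta^2).\label{dL}
\end{align}
\end{lemma}
\begin{proof}
Insert $\|v_k\|^2=\|U_k\|^2+1+O(t^2)$ and $c_k=j_k\ip{U_k}{U_{k+1}}+O(t)$ into \eqref{ck}. This gives
\[
J_k(U_k\wedge U_{k+1})^2=j_k\ip{U_k}{U_{k+1}}-J_k(1+\|U_k\|^2+\|U_{k+1}\|^2)+O(t/w).
\]
Multiply by $w$, express $U$ in terms of $V$, and compare with the first line of \eqref{h}. The result is $L_k^2/w=h+O(\eps\rho^3)+O(t)$, where the first $O$ has an absolute constant. The wedge product of \eqref{A} with $U_k$ gives $L_k=(1+O(t))L_{k-1}+O(w\eps\rho)$, where the last constant is again absolute. Since $L_{k-1}\asymp\sqrt w\rho^2$ and $\eps/\rho\leq\sqrt\eps$, condition (ii) follows.

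Now work on the circle $|z|=1/(2s)$. It encloses $0$ and the eigenvalues $\eta_1=\eta(1-\eps)$ and $\eta_2=\eta(1+\eps)$, but no eigenvalue of $D$. The function $R_k/\pi_k$ has real part bounded below there. By \eqref{e3} and the disjointness of four consecutive sets, $\zeta_{k-1}=O(t)$ on $S_{k+1}$ and $\zeta_{k+1}=O(t)$ on $S_{k-1}$. Hence $[v_{k-1},v_{k+1}]=-t\ip{V_{k-1}}{V_{k+1}}/z+O(t^2)$. Using \eqref{e3}, \eqref{e5} and partial fractions for $X_k$, and \eqref{h} for $H_k$, one obtains
\begin{equation}\label{asym}
N_k=\frac R{\pi_k}+O(t),\qquad X_k=-\frac{tJ_kR}{z\pi_k\pi_{k+1}}+O(t^2),\qquad H_k=\frac{thR}{z\pi_k}+O(t^2).
\end{equation}
Then \eqref{Gamma} gives $\Gamma_k=R/t+O(1)$, and \eqref{key} gives
\begin{equation}\label{dGamma}
\Delta\Gamma_k=-\frac h{J_{k-1}}\,\Delta\beta_k+O(t).
\end{equation}
So $G_k=\eta(\Gamma_k+h\beta_k/J_k)$ has the stated size and satisfies \eqref{dG}.

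For \eqref{dL}, let $F_k^{(i)}$ be the residue of $H_k(z)/z$ at $\eta_i$, and let $F_k=F_k^{(1)}+F_k^{(2)}$. Integrate $H_k/z$ and $H_k$ around the circle. By Lemma~\ref{lem:res} and \eqref{asym},
\[
F_k=th\big(\beta_k(0)+R'(0)-\pi_*'(0)\big)+O(t^2),\qquad \eta_1F_k^{(1)}+\eta_2F_k^{(2)}=th+O(t^2).
\]
Hence $\Phi_k=F_k^{(2)}-(1-\xi_k)F_k$ satisfies $2\eps\Phi_k=(h+O(t))/w$. The residues of $X_{k-1}$ at $\eta_1$ and $\eta_2$ are exactly $y\xi_{k-1}$ and $y(1-\xi_{k-1})$, for some $y=O(t)$. Taking residues in \eqref{key} therefore gives
\[
\Delta\Phi_k=F_k\,\Delta\xi_k+y\,\xi_{k-1}(1-\xi_{k-1})\big(\Delta\Gamma_k(\eta_2)-\Delta\Gamma_k(\eta_1)\big).
\]
By \eqref{dGamma} the polynomial $\Delta\Gamma_k$ has bounded coefficients, so the last term is $O(t\eta)$. Thus \eqref{dL} holds for
\[
\Lambda_k=\log(2\eps\Phi_k)-2\eps\eta\,\big(R_*'(0)-\pi_*'(0)\big)\xi_k .\qedhere
\]
\end{proof}

\subsection{Choice of the signs}

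By \eqref{ck}, $c_k\asymp1/w_k$ at good indices. The goal is therefore to drive $w_k$ down to order $\eta$ while every index remains good.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a target $w_\infty\in[2\eta/t_*,\underline w/2]$. Extend the horizon one step at a time using Lemma~\ref{lem:ext}. The first few signs are arbitrary. Each later sign is chosen by the rules below, evaluated on the current solution, which is continued by \eqref{limit} where necessary.

By Lemma~\ref{lem:ext}, the data used in any decision differ by $O(t_*)$ from their values in every later solution. The rules tolerate errors of this size. The argument below can thus be applied to each solution of horizon $N$, by induction on $k$, and shows that its indices $k\leq N-5$ are good. This permits the next extension. By Lemma~\ref{lem:drift} and (P2), only $w$, $h$ and $R$ have to be controlled. Up to relative errors $O(t)$, they are determined by $(G_k,\Lambda_k)$.

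\emph{Stage 1: from the initial state to $w=\underline w$.} Let $\bar h(w)=(1-a_0)\rho^4h_*(w)$. The point $(G_k,\Lambda_k)$ starts within $O(\eta)$ of one end of the compact curve
\[
\big(wR_*,\ \log(\bar h(w)/w)\big),\qquad \underline w\leq w\leq w_2 .
\]
Let $(\nu,\nu_0)\in\R^{s-1}\times\R$ be a unit vector. Within distance $4\chi$ of the curve, \eqref{dG} and \eqref{dL} give
\[
\ip\nu{\Delta G_k}+\nu_0\Delta\Lambda_k=\eta\big(\ip{\beta_k}{\Theta_k}+O(\chi+t_*)\big),\qquad
\Theta_k=h\,\Delta(1/J_k)\,\nu+2\eps\nu_0\,\Delta\xi_k\,\mathbf 1 .
\]
Here the constants may also depend on $\underline w$. The choice $\theta_k=\sign\Theta_k$ gives $\ip{\beta_k}{\Theta_k}\geq\frac\tau2\|\Theta_k\|-O(t_*)$, by \eqref{beta}.

There are $N_1$ and $c>0$ such that, for small $t_*$, $\sum\|\Theta_k\|\geq c$ over any $N_1$ consecutive good indices with $w\geq\underline w/2$, for every unit vector $(\nu,\nu_0)$. Otherwise compactness would produce an infinite admissible orbit of \eqref{limit} on which $\Theta_k=0$ for all $k$, contrary to Lemma~\ref{lem:indep}. So, for small $\chi$ and $t_*$, a block of $N_1$ steps moves $(G_k,\Lambda_k)$ by $O(\eta)$, and it can be made to move by at least $c\tau\eta/4$ in any prescribed direction.

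Place finitely many points along the curve, with consecutive points at most $\chi$ apart. In each block, steer towards the current point. Pass to the next point when the estimated distance is at most $\chi$. Every block reduces the distance to its point by at least $c\tau\eta/8$. The solution therefore stays within $4\chi$ of the curve, which keeps its indices good, and it comes within $2\chi$ of the end $w=\underline w$ after finitely many blocks.

\emph{Stage 2: from $\underline w$ to $w_\infty$, and thereafter.} Let $h_0=\bar h(\underline w)$ and $\Lambda_*=\log(h_0/w_\infty)$, and define
\[
Q_k=e^{\Lambda_k}G_k-h_0R_*=hR-h_0R_*+O(t).
\]
For small $\underline w$ and $\chi$, the indices remain good as long as $\|Q_k\|=O(\chi)$ and $w_\infty/2\leq w\leq2\underline w$. Since $\eta=tw$, Lemma~\ref{lem:drift} gives
\begin{equation}\label{dQ}
\Delta Q_k=t\big(h^2\beta_k\,\Delta(1/J_k)+O(t+w)\big).
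\end{equation}

When $w=0$ and $L_k=0$, the recurrence \eqref{limit} reduces to $m_{k-1}+m_k+m_{k+1}=1$, with $h=m_{k-1}m_km_{k+1}$ and $h/J_k=m_{k-1}$. So $1/J_k$ has period three. It is not constant, because $h\leq(1-a/2)/27$. By continuity, over any three consecutive good indices with $w\leq2\underline w$,
\begin{equation}\label{period}
\sum\Delta(1/J_k)=O(\sqrt w+t),\qquad \sum|\Delta(1/J_k)|\geq c_a>0,
\end{equation}
where $c_a$ depends only on $a$.

Use blocks of nine steps, and let $Q,\Lambda,\varphi$ denote the values at the start of a block. Choose
\[
\theta_k=\begin{cases}
-\sign\big((\Lambda_*-\Lambda)\sin2\varphi\big)\,\mathbf 1&\text{in the first six steps},\\
-\sign\big(\Delta(1/J_k)\big)\sign Q&\text{in the last three steps}.
\end{cases}
\]
By \eqref{beta}, \eqref{dQ} and \eqref{period}, the first six steps change $Q_k$ by $tO(\tau^2)+tO(\sqrt w+t)$, where the constant in $O(\tau^2)$ depends only on $s$. If $\|Q\|\geq\chi$, the last three steps reduce $\|Q_k\|$ by at least $t\tau h_0^2c_a/4$. The second effect dominates, by the order in which the constants were chosen. Hence $\|Q_k\|=O(\chi)$ throughout.

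Within a block, the numbers $\tan\psi_k\asymp\sqrt w$ agree to within ten per cent, by Definition~\ref{def:adm}. Also $\varphi_k=\varphi+O(\sqrt w)$. By \eqref{beta}, $\beta_k(0)=\tau\sum_i\theta_{k,i}+O(\tau^2)$, and $|\sum_i\theta_{k,i}|$ takes its largest possible value in the first six steps. In \eqref{dL} these six steps therefore outweigh the last three. Using \eqref{xi}, if $|\Lambda-\Lambda_*|\geq\chi$, the block moves $\Lambda_k$ towards $\Lambda_*$ by at least
\[
c'\eta\sqrt w\,\big(|\sin2\varphi|-O(\sqrt w+t_*)\big),
\]
where $c'>0$ depends only on $s,\eps,\tau$. The angle $\varphi_k$ increases by an amount of order $\sqrt w$ at each step. So during a quarter turn $\Lambda_k$ varies by $O(\eta)$. If it stays at distance at least $\chi$ from $\Lambda_*$ during that turn, it moves towards $\Lambda_*$ by at least a fixed multiple of $\eta$. Hence $\Lambda_k$ rises to within $2\chi$ of $\Lambda_*$ and remains there, and $w$ never leaves $[w_\infty/2,2\underline w]$.

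\emph{Passage to the limit.} The extensions continue forever. By Lemma~\ref{lem:ext} each $Z_k$ converges as $N\to\infty$. The limit satisfies \eqref{A}--\eqref{C} for all $k$, and the estimates above apply to it. Take $x_0=x^*+A^{-\ell-1/2}v_0$, so that $u_0=v_0$. Since $\|v_k\|^2\asymp1/w_k$ and $j_k\asymp1$, Lemma~\ref{lem:crit} shows that the method never terminates and that
\[
1-E_{k+1}/E_k=1/(c_k+1)\asymp w_\infty\qquad\text{for all large }k .
\]
The constants depend only on $s$. Since $\eta\asymp1/\kappa$, for every $T\in[1,\kappa]$ the interval $[2\eta/t_*,\underline w/2]$ contains a point $w_\infty\asymp1/T$. This proves the theorem.
\end{proof}

\section{Algorithms covered by the theorem}\label{sec:algs}

\subsection{Forsythe's $s=2$ method with momentum}

The algorithm proposed in \cite{MMT} is Definition~\ref{def:method} with $s=2$. Theorem~\ref{thm:main} gives a problem with twelve variables on which it needs order $\kappa$ iterations per digit asymptotically. On the same problem CG, which differs only by omitting the column $Ag_k$, terminates within twelve iterations.

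\subsection{LGMRES}

LGMRES \cite{BJM} with $s$ Krylov vectors and one augmentation vector minimizes the residual norm over the columns of $W_k$. If its first cycle is an ordinary GMRES cycle of length $s$, it is Definition~\ref{def:method} with $\ell=\frac12$. Corollary~\ref{cor:rate} thus applies for every restart length $s\geq2$.

\subsection{Flexible conjugate gradients and ellipcenters}

Let $\ell=0$. Then $u_k-p_k$ is the result of $s$ CG steps started at $x_k$. The proof of Lemma~\ref{lem:rec} shows that $d_k$ is obtained by orthogonalizing $-p_k$ against $d_{k-1}$ and performing an exact line search. This is flexible CG \cite{GY,Notay} with one stored direction, preconditioned by $s$ inner CG steps.

By \eqref{three}, $u_{k+1}$ also lies on the line through $u_{k-1}$ and $u_k-p_k$. That line is contained in the search space, so $u_{k+1}$ is its shortest vector. For $s=2$ this is the method of ellipcenters with momentum \cite{BGO}. Theorem~\ref{thm:main} applies to both algorithms.

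\subsection{Random initial points}

Over a finite number of iterations, the special initial point can be replaced by a random one, at the cost of a larger dimension.

\begin{corollary}
Fix $s\geq2$, $\ell$ and $\kappa\geq2M_s$. For every sufficiently large $K$ there is a positive diagonal matrix with condition number $\kappa$, whose order depends on $K$, with the following property. If $x_0-x^*$ is standard Gaussian, then $E_K\geq(1-2M_s/\kappa)^KE_0$ with probability at least $0.99$.
\end{corollary}
\begin{proof}
For large $K$, the run in Theorem~\ref{thm:main} with $T=\kappa$ satisfies the inequality strictly. Along this run $\dim\K_k=s$, since otherwise $u_k\in\K_k$ and the method would terminate. Also $d_{k-1}\notin\K_k$, because $\|p_k\|^2<\delta_{k-1}$ by \eqref{three}. So $E_K/E_0$ is continuous at this initial point. The ratio depends only on the relative lengths of the projections of $x_0-x^*$ onto the eigenspaces. Repeat each eigenvalue at least once, with multiplicities asymptotically proportional to the squared entries of the constructed $x_0-x^*$, and apply the law of large numbers.
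\end{proof}

\section{Conclusion}\label{sec:conc}

Adding Krylov directions to the two directions of CG can only improve a single step, yet it can remove the accelerated linear rate. For every fixed degree $s\geq2$, in exact arithmetic and with one momentum direction, the worst-case asymptotic convergence factor is $1-\Theta_s(1/\kappa)$. The general guarantee of \cite{MMT} is therefore sharp in order for these methods. The proof traces the difference to the function $H_k$, which is conserved when $s=1$ and can be steered through the initial point when $s\geq2$. The best constant $M_s$, the behaviour from almost every initial point in a fixed dimension, and methods with several momentum directions are not treated here.

\end{document}
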